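\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem*{RunningExample}{Running Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Polynomial Clearance from Many Slightly Weaker Pursuers via Pairwise Linear Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamilton-Jacobi reachability (HJR) can certify that an evader escapes one pursuer, but such certificates do not combine: pursuers that are harmless one at a time may capture together. For an evader with an arbitrarily small advantage, the classical strategies against $N$ pursuers certify a clearance that is exponentially small in $N$. We show that the loss is only polynomial. Our principal result merges pairwise controllers that satisfy two robustness conditions into one sampled safety filter, by treating their mutual interference as an antagonistic error. We verify the conditions with linear envelopes for two classes of systems. The first consists of nonlinear systems with at least two inputs, a uniform relative degree, a uniformly invertible Lipschitz input matrix, and a control that strictly dominates the pursuer and the model error. The second consists of Dubins cars whose evader is at least as fast as the pursuers and has strictly larger lateral acceleration. In both, from suitably separated initial states, the filter keeps a clearance $cN^{-\Gamma}$ for all time, using $O(N\log N)$ pairwise evaluations per sample. The exponent depends on the advantage and may be large. For planar simple motion with speed ratio $1-\eps$, we prove that the best exponent lies between order $\log(1/\eps)$ and order $\eps^{-1/2}$ as $\eps\to0$.
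\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety-critical} vehicles rarely operate alone. An aircraft or a mobile robot must keep its distance from many agents whose intentions it does not know and whose capabilities are close to its own. A useful guarantee has to survive coordination among these agents, and it should degrade slowly as their number grows.

\textit{Hamilton-Jacobi reachability} (HJR) poses this task as a zero-sum differential game, whose value is the clearance that the evader can enforce \cite{mitchell}. Dynamic programming solves the game for one pair of planar vehicles. With $N$ pursuers the state has dimension $3N$, and a grid is out of reach. Pairwise solutions have been combined with a guarantee for three cooperating vehicles \cite{chen}, but decomposition rules that hold for one player can fail for two \cite{hirsch}.

Sharpless, Chow and Herbert \cite{sch} proposed a route to high dimensions through \textit{linear envelopes}. They give the error of a linear model to the adversary and evaluate the resulting game with the Hopf formula. Their main demonstration is a Dubins car that evades five pursuers of equal speed, and there the joint value is taken to be the minimum of five values, one for each pursuer. In a game this minimum is in general only an upper bound, since the evader has a single control with which to answer every pursuer (Remark~\ref{rem:min}). What pairwise envelopes do guarantee against a team is therefore unresolved.

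An older literature studies \textit{evasion from many pursuers} directly. Pontryagin and Mishchenko \cite{pm} treated one pursuer in linear games. Chernous'ko \cite{chernousko} proved that any speed advantage lets a point in the plane escape finitely many pursuers while staying near a prescribed path. Extensions to other dynamics appear in \cite{gusyatnikov,mns,chikrii} and continue to appear \cite{ibragimov}, and Abrahamsen et al.\ \cite{ahrw} handle countably many pursuers. To our knowledge, the constructions that allow an arbitrarily small advantage introduce at least one smaller scale for each pursuer, so the clearance they certify decays at least exponentially in $N$. In \cite{ahrw}, for example, the safety radius for the $n$th pursuer is less than $2^{-n}$ times the preceding one. Such a bound lets a vehicle of radius $r$ face only $O(\log(1/r))$ pursuers.

In this work we show that $O(\log N)$ scales suffice, for any strict advantage in the classes described below. At each scale the pairwise controllers vote. The winners form a fixed fraction of the current threats, and all finer scales may then ignore them. The difficulty is that the finer scales also need the control, and an evader with a small advantage has almost none to spare. We prove that they take it for only a small fraction of the time, independently of $N$. Their combined effect is thus a small antagonistic error, which every pairwise envelope can absorb. The vote resembles the halving algorithm of online learning \cite{littlestone}, and nested scales with counting thresholds occur in strategies for the angel problem \cite{kutz,bl}.

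Our contributions are as follows:
\begin{enumerate}
\item We prove a composition theorem. Two conditions on the individual pairs yield a safety filter against $N$ pursuers with only a polynomial loss (Theorem~\ref{thm:comp}).
\item We deduce a clearance $cN^{-\Gamma}$ for nonlinear systems of any uniform relative degree, with at least two inputs and an invertible input matrix, whose control strictly dominates the antagonistic error (Theorem~\ref{thm:nl}).
\item We show for planar simple motion that a polynomial loss is unavoidable and that the exponent must diverge as the advantage vanishes, and we bound its growth from both sides (Theorem~\ref{thm:exp}).
\item We prove a clearance $cN^{-\Gamma}$ for the Dubins model of \cite{sch} when the evader is at least as fast and has strictly larger lateral acceleration. This gives a valid two-sided replacement for the minimum rule (Theorem~\ref{thm:dub} and Corollary~\ref{cor:dub}).
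\end{enumerate}
These results concern scaling in $N$. The general exponents are very large, the filter uses exact state measurements and a polynomially short sampling period, and we make no claim about the particular numerical instance in \cite{sch}.

\section{Preliminaries}

We consider a joint system
\begin{equation}
\dot x=f(x,u,d),\qquad t\ge0,
\end{equation}
where $u\in\cU$ is the control of the evader and $d\in\mathcal D$ collects the controls of $N$ pursuers and any disturbance. We assume that measurable inputs generate a unique trajectory, defined for all $t\ge0$, in a state space $\mathcal X$. Let $z_i(x)\in\R^\nu$ be the position of the evader relative to pursuer $i$. We write $z_i(t)$ for $z_i(x(t))$, and likewise for other functions of the state. Norms are Euclidean. Constants never depend on $N$ or $i$.

\begin{RunningExample}
(Simple Motion) Let $\nu=2$ and
\begin{equation}\label{eq:simple}
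\dot z_i=u-d_i,\qquad \|u\|\le1,\quad \|d_i\|\le1-\eps .
\end{equation}
\end{RunningExample}

\subsection{The Avoid Problem with Many Pursuers}

The value of the infinite-horizon \textit{Avoid} game is
\begin{equation}
V^-(x)\triangleq\inf_{\mathfrak d}\,\sup_{u(\cdot)}\,\inf_{t\ge0}\,\min_{i}\|z_i(t)\|,
\end{equation}
where $\mathfrak d$ ranges over non-anticipative strategies. Let $V_i^-$ be the value when only $z_i$ is scored. Then
\begin{equation}\label{eq:min}
V^-\le\min_iV_i^-.
\end{equation}
Our feedback laws hold $u$ constant between equally spaced samples. Against any $\mathfrak d$, such a law determines a play step by step. A clearance that it keeps for every signal $d(\cdot)$ is therefore a lower bound on $V^-$.

\subsection{Gauges and Sampled Controllers}

We measure the urgency of a threat by a \textit{gauge}, a function $g_i:\mathcal X\to[0,\infty)$ such that, along every trajectory,
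\begin{equation}\label{eq:G}
g_i(t')\ge g_i(t)-(t'-t)\qquad\text{for }t'\ge t .
\end{equation}
Our gauges vanish at collisions. The set $\{g_i\le\rho\}$ then contains the feasible tube of \cite{sch}, that is, the states from which some pair of inputs causes a collision within time $\rho$.

The evader uses a finite set $\cM\subset\cU$ of $q\ge2$ \textit{modes}. A \textit{$K$-step controller} divides an interval into $K$ equal steps. At the start of each step it recommends a mode, as a function of the states sampled so far. A signal $u$ \textit{$\delta$-follows} a mode $a$ on an interval $I$ if $u=a$ outside a subset of $I$ of measure at most $\delta|I|$. It $\delta$-follows a controller if it $\delta$-follows each recommendation on the corresponding step.

\begin{Remark}\label{rem:causal}
(Partial Runs) A guarantee for all $\delta$-following signals applies up to an intermediate time $t$ whenever the signal before $t$ can be completed to a $\delta$-following one. We always complete it by obeying the controller exactly after $t$.
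\end{Remark}

\subsection{The Pontryagin-Mishchenko Lemma}

The following classical lemma selects an evasive maneuver. We include its short proof.

\begin{Lemma}[after \cite{pm}]\label{lem:pm}
Let $\nu\ge2$, let $P:\R\to\R^\nu$ be a polynomial of degree less than $k$, and let $Q$ be a ball of radius $r$. Then some $\alpha\in Q$ satisfies
\[
\Big\|P(s)+\alpha\frac{s^k}{k!}\Big\|\ge\frac{r}{4k+4}\,\frac{s^k}{k!}\qquad\text{for all }s>0 .
\]
\end{Lemma}

\begin{proof}
By projection we may take $\nu=2$. Divide a square of side $r$ in $Q$ into $m^2$ equal cells, where $m=2k+2$. Each coordinate of the curve $s\mapsto-k!P(s)/s^k$ is a polynomial in $1/s$ of degree at most $k$, so it is constant or takes each value at most $k$ times. The curve therefore visits at most $2k(m+1)+1<m^2$ open cells. Let $\alpha$ be the center of an unvisited one.
\end{proof}

\section{Safe Composition of Pairwise Games}

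In this section we state two conditions, each involving a single pursuer, and show that they imply safety against a team. We then verify them with linear envelopes.

\subsection{Interference as Antagonistic Error}

Fix gauges $g_i$, constants $\delta\in(0,1/4]$ and $\bar\rho>0$, and an integer $A\ge1$. The following conditions are required for every pursuer $i$, every mode $a$ and every signal $d(\cdot)$.

\smallskip
\noindent\textbf{(P1) Transience.} From any state, suppose that $u$ $2\delta$-follows $a$ on each of $m$ consecutive intervals of length $h$, where $mh\le\bar\rho$. Then $g_i\le2h$ at the left endpoints of at most $A$ of these intervals.

\smallskip
\noindent\textbf{(P2) Passing.} For each $\eta\in(0,1)$ there are $K$, $\lambda>0$ and $\rho_\eta>0$ such that, for each $\rho\le\rho_\eta$, some $K$-step controller on $[0,\rho]$ has the following property. If $g_i(0)\ge\eta\rho$ and the controller is $\delta$-followed, then $g_i\ge\lambda\rho$ on $[0,\rho]$ and at most $\eta K$ recommendations differ from $a$.

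\smallskip
Condition (P1) says that one pursuer cannot linger near an evader that holds a mode. Condition (P2) says that the evader can get past one pursuer with a brief detour. We now state the principal result.

\begin{Theorem}\label{thm:comp}
Assume (P1) and (P2). There are $\gamma,\rho_*>0$, depending only on $q$ and the constants in these conditions, with the following property. Let $N\ge1$, $\theta\in(0,1]$ and $0<\rho\le\rho_*$. Let an arbitrary mode be commanded at the start of each period $[m\rho,(m+1)\rho)$. If $g_i(0)>2\rho$ for all $i$, then a sampled feedback ensures, for every $d(\cdot)$,
\begin{equation}\label{eq:main}
g_i(t)>\rho\Big(\frac{\theta}{4N}\Big)^{\gamma}\qquad\text{for all $i$ and }t\ge0,
\end{equation}
and $u$ differs from the command on at most a fraction $\theta$ of each period. The sampling period exceeds the right side of \eqref{eq:main}. Each sample requires $O(N\log(2N/\theta))$ evaluations of gauges and pairwise controllers.
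\end{Theorem}

The proof has two parts. We first construct a controller that, at one scale, keeps away a fixed fraction of any group of pursuers. It must work from every initial state, and its protection must outlast its own interval, so that consecutive runs leave no gap. We then nest these controllers.

\begin{Lemma}[Thinning]\label{lem:thin}
Assume (P1) and (P2). There are $K$, $\kappa\in[\frac12,1)$, $\sigma\in(0,\frac12]$, $\lambda>0$ and $\rho_*\in(0,\bar\rho]$ with the following property. For every nonempty set $S$ of pursuers, mode $a$ and $\rho\le\rho_*$, there is a $K$-step controller on $[0,\rho]$ such that, from any state, if it is $\delta$-followed, then
\begin{enumerate}
\item[(i)] at most $\delta K/4$ recommendations differ from $a$;
\item[(ii)] at each $t\in[\sigma\rho,\rho+\sigma\rho]$, at most $\kappa|S|$ members of $S$ have $g_i(t)<\lambda\rho$, whatever $u$ does after time $\rho$.
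\end{enumerate}
\end{Lemma}

\begin{proof}
Measure times and gauges in units of $\rho$. Put $h_2=1/(2A+2)$, and let $K_2,\lambda_2$ be given by (P2) for $\eta_2=\min\{h_2,\delta/8\}$. Put $\sigma=\min\{\lambda_2,1\}/2$, and choose $h_1\le\sigma/(A+1)$ with $1/h_1$ an integer. Let $K_1,\lambda_1$ be given by (P2) for $\eta_1=\min\{h_1,\delta h_2,\delta/8\}$. Let $K$ be a common multiple of $1/h_1$, $1/h_2$, $K_1$ and $K_2$. In the original units, put $\rho_*=\min\{\bar\rho,\rho_{\eta_1},\rho_{\eta_2}\}$.

For a single pursuer $i$, consider the following controller.
\begin{itemize}
\item Recommend $a$ until the first multiple $t_1\ge0$ of $h_1$ with $g_i(t_1)>2h_1$.
\item From $t_1$, run the passing controller for $\eta_1$ with horizon $1$. Stop at the first $t_2\in\{\frac12+jh_2:0\le j\le A\}$ with $g_i(t_2)>2h_2$.
\item From $t_2$, run the passing controller for $\eta_2$ with horizon $1$, and stop at time $1$.
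\end{itemize}
All decisions occur at multiples of $1/K$, so this is a $K$-step controller. Suppose that it is $\delta$-followed. By (P1), $t_1\le Ah_1\le\sigma$. The first passing controller departs from $a$ for a total time of at most $\eta_1\le\delta h_2$. If $t_2$ did not exist, $u$ would therefore $2\delta$-follow $a$ on each of the $A+1$ intervals of length $h_2$ in $[\frac12,1]$, contradicting (P1).

By (P2) and Remark~\ref{rem:causal}, $g_i\ge\lambda_1$ on $[t_1,t_2]$ and $g_i\ge\lambda_2$ on $[t_2,1]$. By \eqref{eq:G}, $g_i\ge\lambda_2/2$ on $[1,1+\sigma]$. Hence $g_i\ge\lambda\triangleq\min\{\lambda_1,\lambda_2/2\}$ on $[\sigma,1+\sigma]$. The controller departs from $a$ for a time of at most $\eta_1+\eta_2\le\delta/4$.

Now run these controllers for all $i\in S$ and let them vote. At each step, recommend a mode with the most votes, and discard the voters that asked for another mode. At least $q^{-K}|S|$ voters remain after $K$ steps, and all of their recommendations were adopted. This proves (i) and (ii) with $\kappa=1-q^{-K}$.
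\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We use only \eqref{eq:G}, (P1) and the conclusion of Lemma~\ref{lem:thin}. Let $L$ be the least multiple of $K$ with $L\ge4KA$ and $L>2/\lambda$. Put $n_j=\kappa^{-j}/2$, let $J$ be the least integer with $n_J\ge N/\theta$, and put
\begin{equation}\label{eq:gamma}
\rho_j=\rho L^{j-J}\quad(0\le j\le J),\qquad\gamma=\frac{\log L}{\log(1/\kappa)} .
\end{equation}

\textit{The filter.} A \textit{window} of level $j$ is an interval $W=[m\rho_j,(m+1)\rho_j)$ with $m\ge0$ an integer. For $j\ge1$ it consists of $L$ \textit{children} of level $j-1$. Its set of threats is
\[
S(W)\triangleq\{i:g_i(m\rho_j)\le2\rho_j\}.
\]
Each window receives a mode $a(W)$ when it starts. At level $J$ this is the command. A window of level $j\ge1$ is \textit{passive} if $|S(W)|\le n_{j-1}$, and it then hands $a(W)$ to all its children. Otherwise it is \textit{active}. It then runs the controller of Lemma~\ref{lem:thin} for $S(W)$, $a(W)$ and $\rho_j$, and hands each recommendation to the $L/K$ children in that step. On a window of level $0$ the evader applies $u=a(W)$.

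Let $D(W)$ be the time in $W$ during which $u\ne a(W)$. We claim that every window of level $j$ satisfies
\begin{align}
|S(W)|&\le n_j,\label{eq:I}\\
D(W)&\le\delta\rho_j\,|S(W)|/n_j .\label{eq:II}
\end{align}
Together these say, in particular, that $u$ $\delta$-follows $a(W)$ on $W$. We will also use the following consequence of \eqref{eq:G} and $L\ge4$. If $W$ has level $j$ and starts at $t$, and $W'$ has level $j-1$ and starts in $[t,t+\frac32\rho_j]$, then
\begin{equation}\label{eq:nest}
S(W')\subseteq S(W).
\end{equation}

\textit{Step 1: if \eqref{eq:I} holds for $W$ and all windows inside it, then \eqref{eq:II} holds for $W$.} We use induction on $j$. At level $0$ we have $D(W)=0$. For $j\ge1$, the induction hypothesis shows that $u$ $\delta$-follows $a(W')$ on every child $W'$. The children form $K$ consecutive groups, each with a common mode. By (P1) and \eqref{eq:nest},
\[
\sum_{W'}|S(W')|\le KA\,|S(W)| .
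\]
Since $n_{j-1}\ge n_j/2$ and $L\ge4KA$, it follows that
\begin{equation}\label{eq:children}
\sum_{W'}D(W')\le\frac{\delta\rho_j}{L}\,\frac{KA|S(W)|}{n_{j-1}}\le\frac{\delta\rho_j|S(W)|}{2n_j}.
\end{equation}
This proves \eqref{eq:II} if $W$ is passive. If $W$ is active, its controller is $\delta$-followed. By Lemma~\ref{lem:thin}(i), the children with $a(W')\ne a(W)$ have total length at most $\delta\rho_j/4$. This is at most the right side of \eqref{eq:children}, because $|S(W)|>n_{j-1}\ge n_j/2$. Adding the two contributions gives \eqref{eq:II}.

\textit{Step 2: \eqref{eq:I} always holds.} Otherwise, take a violating window $W'$ with the earliest start $t'$. Since $n_J\ge N$, its level is $j-1$ for some $j\le J$. Every window that starts before $t'$ satisfies \eqref{eq:I}. By Step 1, $u$ $\delta$-follows the assigned mode on every window that ends by $t'$.

If $t'<\sigma\rho_j$, then $g_i(t')>2\rho-\rho/2\ge2\rho_{j-1}$ for all $i$, and $S(W')$ is empty. Hence there is a window $W$ of level $j$ whose start $t$ satisfies
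\[
t+\sigma\rho_j\le t'<t+\rho_j+\sigma\rho_j .
\]
As $t<t'$, we have $|S(W)|\le n_j$. If $W$ is passive, \eqref{eq:nest} gives $|S(W')|\le n_{j-1}$. If $W$ is active, its controller has been $\delta$-followed on every child before $t'$. Since $2\rho_{j-1}<\lambda\rho_j$, Lemma~\ref{lem:thin}(ii), Remark~\ref{rem:causal} and \eqref{eq:nest} give
\[
|S(W')|\le\kappa|S(W)|\le n_{j-1}.
\]
Both cases contradict the choice of $W'$.

\textit{Step 3: conclusion.} Since $n_0<1$, windows of level $0$ have no threats. Thus $g_i>2\rho_0$ at all multiples of $\rho_0$, and $g_i>\rho_0$ at all times. The minimality of $J$ gives $\kappa^{-J}<4N/\theta$. Hence $L^J<(4N/\theta)^\gamma$, which proves \eqref{eq:main}. At level $J$, \eqref{eq:II} gives $D(W)\le\theta\rho$. Finally, each sample opens at most $J+1$ windows and advances at most $J$ votes, each involving at most $N$ pursuers.
\end{proof}

\subsection{Verification with Linear Envelopes}

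Let $\nu\ge2$, let $\cU\subset\R^\nu$ be compact and convex, and let $\cE$ be a nonempty compact convex subset of the interior of $\cU$. Suppose that $z_i,\dots,z_i^{(k-1)}$ are functions of the state, absolutely continuous along trajectories, and that almost everywhere
\begin{equation}\label{eq:nl}
z_i^{(k)}=B_i(x)\big(u-w_i(x,u,d)\big),\qquad w_i(x,u,d)\in\cE .
\end{equation}
Assume, for some constant $b$, that $\|B_i\|\le b$, that $\|B_i^{-1}\|\le b$, and that $B_i$ is $b$-Lipschitz in time along trajectories. The antagonistic error $w_i$ contains the action of the pursuer, the drift and the disturbances, and the evader need not know it. The gap between $\cE$ and the boundary of $\cU$ may be arbitrarily small. Let $\cM$ be any finite subset of $\cU\setminus\cE$ whose convex hull contains $\cE$ in its interior. A fine net of the boundary of $\cU$ is an example.

\begin{Theorem}\label{thm:nl}
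Under these assumptions there are $\Gamma,c>0$ with the following property. Given $r_0,M_0>0$, suppose that
\[
\|z_i(0)\|\ge r_0,\qquad\|z_i^{(l)}(0)\|\le M_0\quad(1\le l<k)
\]
for all $i$. Then, for all $\rho>0$ below a threshold independent of $N$ and all $\theta\in(0,1]$, the filter of Theorem~\ref{thm:comp} applies and ensures
\[
\|z_i(t)\|\ge c\,\rho^k(\theta/N)^{\Gamma}\qquad\text{for all $i$ and }t\ge0 .
\]
\end{Theorem}

We first extract the properties of the envelope that the proof needs. Fix $i$ and drop it from the notation. Take any horizon of length $\bar\rho$, and let $B$ be the value of $B_i$ at its start. Write $\langle\cdot\rangle_I$ for the average over a subinterval $I$, and $\Delta$ for the diameter of $\cU$. If $u$ $2\delta$-follows $a$ on $I$, then
\[
\operatorname{dist}\big(\langle z^{(k)}\rangle_I,\,Ba-B\cE\big)\le b\Delta(\bar\rho+2\delta).
\]
Thus the linearization residual and the interference enlarge the same error set. Choose $\eps_0>0$ such that every mode is at distance at least $\eps_0$ from $\cE$, and the $\eps_0$-neighborhood of $\cE$ lies in the convex hull of $\cM$. Put $\Lambda=b\Delta$ and $\eps=\eps_0/(2b)$, and take $\bar\rho,\delta$ so small that $b\Delta(\bar\rho+2\delta)\le\eps$. Separation of convex sets then gives, on this horizon:
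\begin{enumerate}
\item[(E0)] $\|z^{(k)}\|\le\Lambda$.
\item[(E1)] For each mode $a$ there is a unit vector $e_a$ such that $e_a\cdot\langle z^{(k)}\rangle_I\ge\eps$ whenever $u$ $2\delta$-follows $a$ on $I$.
\item[(E2)] For each unit vector $e$ there is a mode $a(e)$ such that $e\cdot\langle z^{(k)}\rangle_I\ge\eps$ whenever $u$ $2\delta$-follows $a(e)$ on $I$.
\end{enumerate}
The choices $e_a$ and $a(e)$ are known at the start of the horizon, and $\eps\le\Lambda$.

Let $P_t(s)=\sum_{l<k}z^{(l)}(t)s^l/l!$ and define
\begin{equation}\label{eq:gauge}
g(t)\triangleq\min\{s\ge0:\|P_t(s)\|\le2\Lambda s^k/k!\}.
\end{equation}
Taylor's formula gives
\[
\|P_{t+r}(s)-P_t(r+s)\|\le\Lambda\big((r+s)^k-s^k\big)/k!.
\]
This implies \eqref{eq:G}, as well as
\begin{align}
\|z(t+s)\|&\ge\Lambda s^k/k!\quad\text{for }0\le s\le g(t),\label{eq:far}\\
\|z(t+g(t))\|&\le3\Lambda g(t)^k/k!.\label{eq:near}
\end{align}
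For Dubins cars we will also need the \textit{scalar case} $\nu=1$, $k=2$. There we use
\begin{equation}\label{eq:gscalar}
g^\circ(t)\triangleq\min\{s\ge0:|P_t(s)|\le\Lambda s^2,\ |P_t'(s)|\le2\Lambda s\},
\end{equation}
which satisfies \eqref{eq:G} and \eqref{eq:near} for the same reason.

\begin{Lemma}[Few Crossings]\label{lem:cross}
Let $\phi$ be a real $C^{k-1}$ function on a union of consecutive closed intervals of length $h$. Suppose that $\phi^{(k-1)}$ is $\Lambda$-Lipschitz and increases by at least $\eps'h>0$ across each interval. Then the number of intervals containing a point with $|\phi|\le Ch^k$ is bounded in terms of $k$, $\Lambda$, $\eps'$ and $C$.
\end{Lemma}

\begin{proof}
Rescale to $h=1$, and suppose that there are $m>4k$ such intervals. From the first $2k$ of them choose $k$ points, at least $1$ apart, with $|\phi|\le C$. The divided difference of $\phi$ at these points is at most $kC$ in modulus. By the mean value theorem for divided differences, $|\phi^{(k-1)}(t_1)|\le k!C$ for some $t_1$ in their convex hull. The last $2k$ intervals likewise give a point $t_2$, and $t_2-t_1\ge m-4k$. Therefore
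\[
2k!C\ge\phi^{(k-1)}(t_2)-\phi^{(k-1)}(t_1)\ge\eps'(m-4k-2)-2\Lambda .\qedhere
\]
\end{proof}

By \eqref{eq:near}, if $g\le2h$ at the start of an interval other than the last, then $\|z\|\le3\Lambda(2h)^k/k!$ somewhere in that interval or the next. Lemma~\ref{lem:cross} with $\phi=e_a\cdot z$ thus bounds the number of such starts. Together with (E1), this proves (P1).

\begin{Lemma}[Passing]\label{lem:pass}
Assume (E0)--(E2) on $[0,\rho]$. Let either $\nu\ge2$, or $\nu=1$ and $k=2$ with $g$ replaced by $g^\circ$. For each $\eta\in(0,1)$ there are $K$ and $\lambda>0$, depending only on $k,\Lambda,\eps,\eta$, and for each mode $a$ a $K$-step controller, with the following property. From any state, if the controller is $2\delta$-followed, then $g\ge\lambda\rho$ on $[\eta\rho/2,\rho]$ and at most $\eta K$ recommendations differ from $a$.
\end{Lemma}

\begin{proof}
Divide $[0,\rho]$ into \textit{blocks} of length $\tau=\rho/M$, and each block into steps of length $h=\tau/M'$. A block is an \textit{alarm} if $g\le2\tau$ at its start. Outside alarms, recommend $a$. During a maximal run of consecutive alarms starting at $t_0$, proceed as follows.

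\textit{Choice of a maneuver.} Let $Q$ be the closed ball of radius $\eps/8$ about $\eps e_a/4$. For $\alpha\in Q$ put $Z(s)=P_{t_0}(s)+\alpha s^k/k!$. If $\nu\ge2$, Lemma~\ref{lem:pm} gives $\alpha\in Q$ with $\|Z(s)\|\ge c_0s^k$ for all $s>0$, where $c_0>0$ depends only on $k$ and $\eps$.

In the scalar case we choose $\alpha\in Q$ so that, for each $s>0$,
\[
|Z(s)|\ge c_0s^2\quad\text{or}\quad|Z'(s)|\ge c_0s,\qquad c_0=\eps/800 .
\]
To see that this is possible, suppose that both inequalities fail at some $s$. Since $c_0\le|\alpha|/100$, we then have $-\dot z(t_0)/(\alpha s)\in[0.99,1.01]$ and $z(t_0)/(\alpha s^2)\in[0.48,0.52]$. The number $\dot z(t_0)^2/(2z(t_0))$ is then within ten percent of $\alpha$. This cannot happen for both endpoints of $Q$.

\textit{Tracking.} We use extremal aiming \cite{ks}. Let
\[
y(t)=z^{(k-1)}(t)-Z^{(k-1)}(t-t_0).
\]
At each step recommend $a(-y/\|y\|)$, or any mode if $y=0$. Since $\|\alpha\|\le\eps/2$, (E2) shows that a step changes $\|y\|^2$ by at most $-\eps h\|y\|+4\Lambda^2h^2$. Also $y(t_0)=0$ and $\|\dot y\|\le2\Lambda$. Hence $\|y\|\le C_0h$ throughout the run, with $C_0=4\Lambda^2/\eps+4\Lambda$.

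\textit{Safety.} Let $t=t_0+r$ lie in the run. Continue $z$ beyond $t$ by the polynomial $P_t$, and subtract $Z(\cdot-t_0)$. The derivatives of the difference of order less than $k$ vanish at $t_0$. Its $(k-1)$st derivative is at most $C_0h+\Lambda s$ in norm on $[t_0,t+s]$. Thus
\[
\|P_t(s)-Z(r+s)\|\le(C_0h+\Lambda s)(r+s)^{k-1}.
\]
In the scalar case, also $|P_t'(s)-Z'(r+s)|\le C_0h+\Lambda s$. Fix $c_1\in(0,1]$ with $(C_0+3\Lambda)c_1<c_0$. If $h\le c_1r$, these estimates show that no $s\le c_1r$ is admissible in \eqref{eq:gauge} or \eqref{eq:gscalar}, respectively. So $g(t)\ge c_1r$.

Take $M'\ge2/c_1$. Then $g\ge c_1\tau/2$ in every run, apart from its first half-block. If $t_0>0$, the preceding block is not an alarm, and \eqref{eq:G} gives $g\ge\tau/2$ in that half-block. Outside alarms, $g\ge\tau$. Hence $g\ge c_1\tau/2$ on $[\tau/2,\rho]$.

\textit{Number of alarms.} Take also $M'\ge32C_0/\eps$. Across an alarm, $e_a\cdot z^{(k-1)}$ increases by at least $\eps\tau/8-2C_0h\ge\eps\tau/16$. Across any other block it increases by at least $\eps\tau$. By Lemma~\ref{lem:cross} and \eqref{eq:near}, the number of alarms is at most a constant $A'\ge1$ that is independent of $M$. Choosing $M\ge A'/\eta$ proves the lemma, with $K=MM'$ and $\lambda=c_1/(2M)$.
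\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nl}]
We have shown (P1). If $g(0)\ge\eta\rho$, then $g\ge\eta\rho/2$ on $[0,\eta\rho/2]$, so Lemma~\ref{lem:pass} gives (P2). For $\rho$ small in terms of $r_0$, $M_0$, $k$ and $\Lambda$, both $\|P_0(s)\|$ and $\|z(s)\|$ exceed $2\Lambda(2\rho)^k/k!$ on $[0,2\rho]$. In particular $g(0)>2\rho$, and Theorem~\ref{thm:comp} applies. Let $s$ be the right side of \eqref{eq:main}. Then $\|z(t)\|\ge\Lambda s^k/k!$, by \eqref{eq:far} for $t\ge s$ and by the initial estimate for $t\le s$. Take $\Gamma=k\gamma$.
\end{proof}

\subsection{The Size of the Exponent}

The vote gives an exponent of order $q^K\log L$, which we have not tried to optimize. In the running example, a direct construction of the thinning controller does much better, and a strategy for the pursuers shows that the exponent must depend on the advantage. Let $r_\eps(N)$ be the infimum of $V^-$ for \eqref{eq:simple} over all states with $\min_i\|z_i\|\ge1/2$. The following is proved in the Supplementary.

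\begin{Theorem}\label{thm:exp}
There is an absolute constant $C$ such that, for $0<\eps<1$ and $N\ge2$,
\begin{equation}\label{eq:lower}
r_\eps(N)\ge N^{-C/\sqrt\eps}.
\end{equation}
For $0<\eps\le1/61$ and $N=4^j$ with $j\ge1$,
\begin{equation}\label{eq:upper}
r_\eps(N)\le\tfrac14N^{-\log_4(1/\chi)},\qquad\chi\triangleq\frac{20\eps}{1-\eps}.
\end{equation}
With no advantage, $r_0(4)=0$.
\end{Theorem}

\begin{Remark}\label{rem:min}
(Failure of the Minimum Rule) For $N=4$, the pursuers in the proof of \eqref{eq:upper} start at distance $1$. Each alone can be outrun, so $V_i^-=1$, whereas $V^-\le\chi/4\le1/12$. Thus \eqref{eq:min} can be strict by an arbitrary factor, even for linear dynamics. The approach occurs at a time fixed in advance, so the minimum rule also fails for games scored at a terminal time.
\end{Remark}

\section{The Dubins Game with Many Pursuers}

We now turn to the vehicles of \cite{sch}. Choose units in which the speed and the maximal turn rate of the evader equal $1$. With $e(\psi)=(\cos\psi,\sin\psi)$ and real-valued headings, the dynamics are
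\begin{equation}\label{eq:dub}
\dot z_i=e(\psi_0)-v\,e(\psi_i),\qquad\dot\psi_0=u,\qquad\dot\psi_i=d_i,
\end{equation}
where $|u|\le1$ and $|d_i|\le\bar d$. The modes are $\cM=\{-1,1\}$. The example in \cite{sch} has $v=1$. There is only one input, so Theorem~\ref{thm:nl} does not apply.

\begin{Theorem}\label{thm:dub}
Let $0\le v\le1$ and $\beta\triangleq v\bar d<1$. There are $\Gamma,c,\rho_*>0$, depending only on $v$ and $\bar d$, with the following property. If $0<\rho\le\rho_*$, $\theta\in(0,1]$ and $\|z_i(0)\|>36\rho$ for all $i$, then the filter of Theorem~\ref{thm:comp} applies to \eqref{eq:dub} and ensures
\[
\|z_i(t)\|\ge c\,\rho^3(\theta/N)^{\Gamma}\qquad\text{for all $i$ and }t\ge0 .
\]
\end{Theorem}

At equal speeds, the influence of the evader on the miss distance vanishes as the headings align. The passing controller therefore has two layers. An outer layer uses a scalar envelope to exclude encounters at low relative speed. An inner layer then opens a miss distance in each remaining encounter.

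\begin{proof}
\textit{Coordinates.} Fix $i$, write $z=z_i$, and let $\psi=\psi_0-\psi_i$. Let $\perp$ denote rotation by $\pi/2$. Write $\dot z=p\,n$ with $\|n\|=1$. If $v<1$, take $p=\|\dot z\|$. If $v=1$, take $p=2\sin(\psi/2)$ and $n=e((\psi_0+\psi_i)/2)^\perp$. Then $\|\ddot z\|$, $|p|$ and $|\dot p|$ are at most $2$, and $\dot n=\omega n^\perp$. Here $\omega=(u+d_i)/2$ if $v=1$, and otherwise
\[
\omega=\frac{(1-v\cos\psi)\,u-(\cos\psi-v)\,v\,d_i}{1-2v\cos\psi+v^2}.
\]
In the latter formula the coefficient of $u$ lies in $[\frac12,\frac1{1-v}]$, and $|\cos\psi-v|\le1-v\cos\psi$. In both cases there is therefore a constant $\Omega\ge1$ with
\begin{equation}\label{eq:omega}
|\omega|\le\Omega,\qquad u\,\omega\ge(1-\beta)/2\quad\text{when }u=\pm1 .
\end{equation}
The range $y=z\cdot n$ and the miss distance $\mu=-z\cdot n^\perp$ satisfy
\begin{equation}\label{eq:ymu}
\dot y=p-\omega\mu,\qquad\dot\mu=\omega y .
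\end{equation}

\textit{The gauge.} For $0\le r\le1/\Omega$, define the nested sets
\[
\cS(r)\triangleq\big\{|y|\le2r(|p|+4r),\ \ |\mu|\le\Omega r^2(|p|+4r)\big\}.
\]
Let $g$ be the least $r$ with $x\in\cS(r)$, or $1/\Omega$ if there is none. To check \eqref{eq:G}, run time backward while $r\le1/\Omega$ increases at unit rate. Then $H=|p|+4r$ is nondecreasing. The bounds $\bar y=2rH$ and $\bar\mu=\Omega r^2H$ satisfy
\[
\bar y'\ge2H\ge|p|+\Omega\bar\mu,\qquad\bar\mu'\ge\Omega\bar y .
\]
By \eqref{eq:ymu}, $|y|'\le|p|+\Omega|\mu|$ and $|\mu|'\le\Omega|y|$. Gronwall's inequality for $(|y|-\bar y)_++(|\mu|-\bar\mu)_+$ shows that membership in $\cS(r)$ persists, which is \eqref{eq:G}. Directly from the definition, for $r<1/\Omega$,
\begin{align}
g\le r&\implies\|z\|\le3r(|p|+4r)\le18r,\label{eq:dnear}\\
g>r&\implies\|z\|>4r^3.\label{eq:dfar}
\end{align}
These two implications and Theorem~\ref{thm:comp} prove the theorem, with $\Gamma=3\gamma$, once (P1) and (P2) are established.

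\textit{The envelope.} Put $\delta=(1-\beta)/(16\Omega)$. Choose $\bar\rho\le1/(44\Omega)$ with $\bar\rho^2\le(1-\beta)/2$. On a horizon of length $\bar\rho$, let $\psi_*$ be the initial heading of the evader and let $\zeta=z\cdot e(\psi_*)^\perp$. Then
\[
\ddot\zeta=u\cos(\psi_0-\psi_*)-v\,d_i\cos(\psi_i-\psi_*),
\]
so $|\ddot\zeta-u|\le\beta+\bar\rho^2/2$. Hence $\zeta$ satisfies (E0)--(E2) in the scalar case, with $\Lambda=2$ and $\eps=(1-\beta)/2$.

\textit{Transience.} If $g(t)\le2h$, there is $s\in[-4h,4h]$ with $|y(t)+p(t)s|\le32h^2$. Provided that $t$ is at least $4h$ from both ends of the horizon, Taylor's formula gives
\[
|\zeta(t+s)|\le\|z(t+s)\|\le(48+24\Omega)h^2 .
\]
Lemma~\ref{lem:cross}, applied to $\phi=a\zeta$, now yields (P1).

\textit{Passing: the outer layer.} Let $\eta$, $a$ and $\rho\le\bar\rho$ be given, with $g(0)\ge\eta\rho$. Apply Lemma~\ref{lem:pass} to $\zeta$ with $\eta/2$. If the resulting controller is $2\delta$-followed, then $g^\circ\ge2\ell$ on $[\eta\rho/4,\rho]$, where $\ell/\rho$ is a positive constant. Since $|\zeta|\le\|z\|$ and $|\dot\zeta|\le|p|$, testing $s=\ell$ in \eqref{eq:gscalar} shows that, on this interval,
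\begin{equation}\label{eq:trans}
\|z\|>\ell^2\quad\text{or}\quad|p|>\ell .
\end{equation}
Subdivide the outer steps, repeating their recommendations, so that their length $h_0$ is at most $\ell/4$.

\textit{Passing: the inner layer.} Divide each outer step into $M\ge65/\min\{\delta,\eta/2\}$ blocks of length $\tau$, and each block into $M'\ge4$ steps of length $h$. Then $\tau\le\ell/16$ and $2\tau<\eta\rho/2$. A block is an alarm if $g\le2\tau$ at its start. By \eqref{eq:G}, no alarm starts before $\eta\rho/2$. Outside alarms, repeat the outer recommendation. In a maximal run of alarms starting at $t_0$, recommend at each step
\begin{equation}\label{eq:inner}
\operatorname{sign}\mu(t_0)\cdot\operatorname{sign}y,\qquad\operatorname{sign}0\triangleq1,
\end{equation}
where $y$ is the current sample. Suppose that this combined controller is $\delta$-followed.

Consider an alarm at a time $t$ at which \eqref{eq:trans} holds, and let $p_0=|p(t)|$. If $p_0\le\ell$, then \eqref{eq:dnear} would give $\|z(t)\|\le9\tau\ell\le\ell^2$. Hence $p_0>\ell$. On $[t,t+h_0]$, whatever the inputs, $p$ keeps its sign and $p_0/2\le|p|\le3p_0/2$. Moreover $\|z\|\le11p_0h_0$, so $|\omega\mu|\le p_0/4$. Thus $y$ is monotone there, with
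\begin{equation}\label{eq:speed}
p_0/4\le|\dot y|\le2p_0 .
\end{equation}
Every alarm in this interval starts with $|y|\le8p_0\tau$. By \eqref{eq:speed}, all such alarms start in $[t,t+64\tau]$.

It follows by induction over the alarms that \eqref{eq:trans} holds at each of them. Indeed, if it holds at all earlier ones, then these occupy at most $65\tau\le\delta h_0$ of each outer step. So the outer controller has been $2\delta$-followed so far, in the sense of Remark~\ref{rem:causal}. Consequently, each outer step and each run contains at most $65$ alarms. The fraction of recommendations that differ from $a$ is at most $\eta/2+65/M\le\eta$.

It remains to bound $g$ from below. Outside alarms, and in the first half-block of a run, \eqref{eq:G} gives $g\ge\tau/2$. Consider a later time $t$ in a run starting at $t_0$, and let $p_0=|p(t_0)|$. Assume $\mu(t_0)\ge0$; otherwise argue with $-\mu$. Put $\eps_1=(1-\beta)/4$. On a step $I$ with initial range $y_I$, \eqref{eq:omega}, \eqref{eq:inner} and the choice of $\delta$ give $\operatorname{sign}(y_I)\langle\omega\rangle_I\ge\eps_1$. Since $|y-y_I|\le2p_0h$ on $I$,
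\[
\int_I\omega y\,dt\ge\eps_1\int_I|y|\,dt-4\Omega p_0h^2 .
\]
The complete steps between $t_0$ and $t$ have total length between $\tau/4$ and $65\tau$. By \eqref{eq:speed}, the integral of $|y|$ over them is at least $p_0\tau^2/256$. Since $|y|\le10p_0\tau$ in the run, an incomplete step changes $\mu$ by at most $10\Omega p_0\tau h$. Hence
\[
\mu(t)\ge\frac{\eps_1p_0\tau^2}{256}-270\,\Omega p_0\tau h\ge\frac{\eps_1p_0\tau^2}{512}
\]
for a sufficiently large constant $M'$. On the other hand, $x(t)\in\cS(c_2\tau)$ with $c_2\le1$ requires $|\mu(t)|\le2\Omega c_2^2p_0\tau^2$. So $g(t)>c_2\tau$ for a small constant $c_2>0$. The ratios $\tau/\rho$ and $h/\rho$ do not depend on $\rho$, and (P2) follows.
\end{proof}

The pairwise values therefore do determine the joint value, up to a fixed power and a polynomial factor in $N$.

\begin{Corollary}\label{cor:dub}
For \eqref{eq:dub} with $0\le v\le1$ and $v\bar d<1$, there are $c,\Gamma>0$ such that, for every $N$ and every state,
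\[
cN^{-\Gamma}\min\Big\{1,\min_iV_i^-\Big\}^3\le V^-\le\min_iV_i^- .
\]
\end{Corollary}

\begin{proof}
Let $r=\min\{1,\min_iV_i^-\}$, and assume $r>0$. Every initial distance is at least $r$. Apply Theorem~\ref{thm:dub} with $\theta=1$ and $\rho=r\min\{\rho_*,1/37\}$. The upper bound is \eqref{eq:min}.
\end{proof}

\section{Conclusion}

We have shown that pairwise Avoid controllers with the transience and passing properties can be composed at a polynomial cost in the number of pursuers. Linear envelopes establish these properties for the nonlinear systems \eqref{eq:nl} and the Dubins cars \eqref{eq:dub} under any strict advantage of the stated kind. Two questions remain: the true growth of the exponent between the bounds of Theorem~\ref{thm:exp}, and whether direct thinning controllers can make the exponent for Dubins cars small enough for practical use.

\section*{Supplementary}

\section{Bounds for Simple Motion}

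\subsection{A Strategy for the Evader}

We replace the vote by a single expanding spiral, triggered by the median distance of the group. Spiral detours are a classical device in this game \cite{chernousko}.

\begin{proof}[Proof of \eqref{eq:lower}]
Let the modes be $q=O(\eps^{-1/2})$ equally spaced unit vectors that include the four axis directions, with spacing $\varphi=2\pi/q\le\sqrt\eps/8$. Put $g_i=\|z_i\|/2$ and $\delta=\eps/16$. If $u$ $2\delta$-follows $a$ on an interval of length $h$, then $a\cdot z_i$ increases by at least $\eps h/2$. So (P1) holds with $A=O(1/\eps)$ on every horizon.

We prove the conclusion of Lemma~\ref{lem:thin} with $\kappa=7/8$. By scale invariance we may take $\rho=1$. Put
\[
R_2=\frac{\delta\eps}{36}\,2^{-q/2},\qquad\sigma=\frac{R_2}{32},\qquad R_1=\frac{\eps\sigma}{10},
\]
and let $K=\lceil16/R_1\rceil$ and $h=1/K$. Let $m(t)$ be the $\lceil|S|/2\rceil$th smallest of the distances $\|z_i(t)\|$, $i\in S$. It is $2$-Lipschitz. At least half of these distances are at most $m(t)$, and at least half are at least $m(t)$.

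Recommend $a$ until the first sample $t_0$ with $m(t_0)\le R_2$, if there is one. Put $R=\max\{m(t_0),R_1\}$. If $t_0>0$, then $R=m(t_0)\ge R_2/2$. Choose an axis direction $e_0$ such that at least $|S|/8$ members satisfy $e_0\cdot z_i(t_0)\ge m(t_0)/2$. Choose modes $e_1,e_2,\dots$, each equal or adjacent to its predecessor, with $e_l=a$ for $l\ge q/2$. Let $T$ be a multiple of $h$ in $[8R/\eps,9R/\eps]$.

With $r=t-t_0$, recommend $e_0$ on leg $0$, where $r\in[0,T)$. For $l\ge1$, recommend $e_l$ on leg $l$, where $r\in[2^{l-1}T,2^lT)$. The recommendations differ from $a$ for a time of at most $2^{q/2}T\le\delta/4$, which is (i).

On leg $l$, the displacement in direction $e_l$ that is lost by having used the earlier directions is at most
\[
\frac{\varphi^2}{2}\sum_{j\ge1}j^2\,2^{1-j}r=6\varphi^2r\le\eps r/8 .
\]
Interference costs at most $2\delta(r+h)\le\eps r/8+h$. Hence
\begin{equation}\label{eq:spiral}
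e_l\cdot z_i(t)\ge e_l\cdot z_i(t_0)+\eps r/2-h .
\end{equation}
There are three cases for a time $t\in[\sigma,1]$.
\begin{itemize}
\item Before $t_0$, or if there is no $t_0$, half of $S$ is at distance at least $R_2-2h$.
\item On leg $0$ we must have $R=m(t_0)$, since otherwise $t_0=0$ and $T<\sigma$. By \eqref{eq:spiral}, the selected eighth of $S$ is at distance at least $R/4$.
\item After leg $0$, \eqref{eq:spiral} shows that the half with $\|z_i(t_0)\|\le R$ is at distance at least $\eps r/4\ge2R$.
\end{itemize}
So an eighth of $S$ is always at distance at least $R_1/4$. At $t=1$ the bound improves to $R_2/8$, because either there is no $t_0$, or $R\ge R_2/2$, or $t_0=0$ and $r=1$. These members remain at distance at least $R_2/16$ until time $1+\sigma$. This proves (ii) with $\lambda=R_1/8$.

The numbers $K$, $A$ and $1/\lambda$ are all $\exp(O(\eps^{-1/2}))$, so \eqref{eq:gamma} gives $\gamma=O(\eps^{-1/2})$. The proof of Theorem~\ref{thm:comp}, with $\rho=1/10$ and $\theta=1$, yields $r_\eps(N)\ge\frac15(4N)^{-\gamma}$. This implies \eqref{eq:lower}.
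\end{proof}

\subsection{A Strategy for the Pursuers}

We iterate the parallel pursuit of \cite{psh}, so that whenever the evader escapes one encirclement it finds itself inside a smaller one.

\begin{proof}[Proof of \eqref{eq:upper} and of $r_0(4)=0$]
Let $v=1-\eps$, and let $e_1,\dots,e_4$ be the axis directions. First consider four pursuers at $o+Re_i$, with the evader within $R/4$ of $o$. A virtual evader starts at the true one and moves with velocity $\tilde u=vu$. Let $n_i$ be the initial unit vector from the evader to pursuer $i$. Until it meets the virtual evader, this pursuer uses
\[
d_i=\tilde u-\lambda_in_i,\qquad\lambda_i=v-\|\tilde u\|+2(\tilde u\cdot n_i)_+,
\]
and afterwards it uses $d_i=\tilde u$. Reflections preserve norms, so $\|d_i\|\le v$. The distance to the virtual evader decreases at the rate $\lambda_i\ge0$.

Each $n_i$ is within $15^\circ$ of $e_i$. Hence some $i$ has $\tilde u\cdot n_i\ge\|\tilde u\|/2$, and thus $\lambda_i\ge v$. The four distances initially sum to at most $5R$. At time $5R/v$, some pursuer therefore coincides with the virtual evader. It is then within $5\eps R/v=\chi R/4$ of the true one. For $\eps=0$ this is capture.

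Now put $R_l=\chi^{l-1}$. Start the evader at the origin, and for each word $(i_1,\dots,i_j)\in\{1,\dots,4\}^j$ place a pursuer at $\sum_lR_le_{i_l}$. Since $\chi\le1/3$, all initial distances are at least $1/2$.

We maintain the following property at the start of stage $l$. Some group of pursuers with a common prefix of length $l-1$ has its original shape, and its center is within $R_l/4$ of the evader. This holds for $l=1$. During stage $l$, which lasts $5R_l/v$, the four subgroups translate rigidly, and their centers use the strategy above. At the end of the stage one center is within $R_{l+1}/4$ of the evader, so the property persists. After stage $j$, a single pursuer is within $\chi^j/4$ of the evader, which is \eqref{eq:upper}.
\end{proof}

\end{document}
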